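# Identifying separated groups of strongly correlated variables without eigenvalue conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

The smoothed ordered weighted ℓ₁-norm (SOWL) was designed to find groups of strongly correlated predictors while leaving the coefficients inside a group free. We reach this goal under one geometric assumption. Call a set of at most $m$ variables a *cluster* if its canonical correlations with any $M$ other variables are at most $\rho<1$. Nothing is assumed inside a cluster, or among the remaining variables.

We give a deterministic algorithm that takes an $n\times d$ design and bounds $m,k,\rho$, and returns disjoint groups. Every cluster is a union of these groups, and the design, once orthonormalized within groups, satisfies a restricted eigenvalue condition of order $k$. The order of separation needed is $M=k^2(2K)^{O(\log^2 2m)}$, where $K=(1-\rho^2)^{-1/2}$. The algorithm uses $\mathrm{poly}(n,d,M)$ arithmetic operations.

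If the noise is Gaussian and the true support lies in a union of clusters with at most $k$ variables in all, one Lasso on the orthonormalized design has prediction error $O(\sigma^2M\log d/n)$. After thresholding it selects no false variable. For Gaussian rows whose unknown covariance satisfies the population version of the assumption, $O(M\log d)$ samples suffice. For fixed $\rho$ the dependence on the cluster size is $m^{O(\log m)}$. We also show that no partition into small groups can guarantee conditioning polynomial in both $K$ and $m$.

## 1 Introduction

Consider the linear model $y=Xw^*+\xi$ with a sparse $w^*$. The standard fast-rate guarantees for efficient estimators require the relevant columns of $X$ to be far from linearly dependent [6]. This fails when predictors come in strongly correlated groups. If the groups are known, one can orthonormalize each of them and then penalize. The difficulty is to find them.

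OSCAR and OWL [2, 3] group variables by making their coefficients equal in magnitude. Sankaran, Bach and Bhattacharyya [1] moved the ties from $w$ to an auxiliary *grouping variable* $\eta$, so that the coefficients stay free. Their grouping theorem concerns pairs of correlated columns. Their consistency theorem needs an invertible covariance on the support and an irrepresentability condition.

A group can, however, be nearly collinear without containing a highly correlated pair. Its dependencies can also be nested at many scales. We therefore describe a group by its boundary alone: its span makes an angle, bounded away from zero, with the span of other variables. We ask whether this suffices for efficient grouping and regression when $d\gg n$ and the covariance is unknown.

**Contributions.** With clusters, $K$ and $M$ as in the abstract, we prove the following.

1. **Grouping (Theorem 4.2).** On every design, $\mathrm{poly}(n,d,M)$ operations produce groups that respect all clusters at once and leave a design satisfying a restricted eigenvalue condition. The clusters may overlap, may be exactly collinear, and need not cover the variables.
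2. **Regression (Theorems 5.1 and 5.2).** For a signal supported on a union of clusters with at most $k$ variables, we obtain a fast rate and support recovery above an explicit signal threshold. No eigenvalue or irrepresentability condition is used.
3. **Limits (Proposition 4.4).** Groups that respect all clusters can be forced to lose a factor $(K/\sqrt2)^{\log_2m}$ in conditioning. For arbitrary small groups the loss can still be superpolynomial in $(K,m)$.

The case $m=k$ is the simplest to state. Suppose the rows are Gaussian, and the relevant variables have canonical correlation at most a fixed $\rho<1$ with the irrelevant ones. Then $(2k)^{O(\log 2k)}\log d$ samples and polynomial time suffice, whatever the rest of the unknown covariance is. This is $d^{o(1)}$ samples when $\log k=o(\sqrt{\log d})$. The exponent of the running time does not depend on $k$.

As in [1], the method works with a grouping variable. Here $\eta$ is a fractional indicator of a cluster. Multiplying a near-dependency among the columns by the indicator of a cluster gives another near-dependency. We show that a short sequence of such multiplications would isolate a single orthonormalized group, which is impossible. Each near-dependency therefore exposes an error in some $\eta$. Enough errors prove that two groups must be merged, or that one can be dropped.

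## 2 Notation and Setting

The design $X\in\mathbb R^{n\times d}$ has nonzero columns $x_1,\dots,x_d$, with $d\ge2$. For a set $A$ of variables, $X_A$ is the corresponding submatrix and $V_A$ is its column span. We write $\|\cdot\|$ for the Euclidean norm. The canonical correlation between $A$ and $B$ is the largest inner product between unit vectors of $V_A$ and $V_B$.

Let $\mathcal G$ be a family of disjoint sets of variables, called *groups*. For $G\in\mathcal G$, let $Z_G$ be an orthonormal basis of $V_G$. The *orthonormalized design* is $Z=[Z_G]_{G\in\mathcal G}$. It has at most $d$ columns $z_j$, all of unit length.

A coefficient vector $c$ for $Z$ has blocks $c_G$. For $\eta\in\mathbb R^{\mathcal G}$, the vector $\eta\circ c$ has blocks $\eta_Gc_G$.

Running times count exact arithmetic operations, comparisons and square roots.

## 3 Related Work: SOWL, Cluster Lasso, and Preconditioning

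**Penalties.** The SOWL norm is $\frac12\min_{\eta\ge0}\sum_i(w_i^2/\eta_i+\gamma_i\eta_{(i)})$ for decreasing weights $\gamma_i$. Like the weighted Lasso, the elastic net, OWL and the trace Lasso [4], it is invariant under sign changes of the coefficients. Such penalties fail even on orthogonal pairs of variables. The proposition below adapts the example that Zhang, Wainwright and Jordan [7] used for separable penalties.

**Proposition 3.1.** *For every large even $d$ there is a $d\times d$ design, made of mutually orthogonal pairs of unit columns, with the following property. Let $\Omega:\mathbb R^d\to\mathbb R$ be convex and invariant under sign changes. Let $\hat w$ minimize $\frac12\|y-Xw\|^2+\Omega(w)$, with $\xi\sim N(0,I)$. Then for some $w^*$ supported in one pair, $\|X(\hat w-w^*)\|^2\ge d/400$ with probability at least $1/2$.*

On the same design, Theorem 5.1 gives error $O(\log d)$.

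**Clustering first.** Bühlmann, Rütimann, van de Geer and Zhang [5] merge groups with large pairwise canonical correlation, orthonormalize them, and apply the group Lasso. Our estimator follows the same plan. Their compatibility bound needs correlations between groups of order one over the number of active groups. Pairwise merging can also miss a dependency among three variables, as noted in [9]. We allow any $\rho<1$ and dependencies of any order within a cluster.

**Preconditioning.** Kelner, Koehler, Meka and Rohatgi treat three classes of ill-conditioned covariances:

- those whose known dependency graph has small treewidth [8];
- known covariances with few outlying eigenvalues [9];
- unknown covariances that a diagonal rescaling makes well conditioned on sparse vectors, up to a low-rank term [10].

Each of these conditions restricts the whole covariance. Buhai [11] allows arbitrary correlation among the irrelevant variables, but his rate depends on the smallest eigenvalue on the support. Chandrasekaran, Meka and Stavropoulos [12] allow any design, with a random support.

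Our assumption permits arbitrary collinearity both inside and outside a fixed support. It does not contain the earlier assumptions, and where they apply they can give much better dependence on the sparsity.

**Borrowed ideas.** Searching for a near-dependency by one convex program per column appears in [10, 13]. Isolating a point by repeated halving is the idea behind the partial identification of Wigderson and Yehudayoff [14]; we need a version for fractional cuts. Turning a failed rounding attempt into a valid inequality is the round-or-cut method [15]. The count of updates is the perceptron argument.

### 3.1 Proof of Proposition 3.1

*Proof.* Take an orthonormal basis $e_1,f_1,\dots,e_{d/2},f_{d/2}$. Let the $j$-th pair of columns be $\sqrt{1-d^{-2}}\,e_j\pm f_j/d$. We may assume $\Omega(0)=0$. Then $\Omega\ge0$, and $\Omega$ is nondecreasing in each $|w_i|$.

Suppose the conclusion fails for every signal $Xw^*=2\sqrt d\,f_j$. The event $\|\xi\|\le2\sqrt d$ has probability at least $3/4$. So for each $j$, some outcome in this event has $\|X(\hat w-w^*)\|\le\sqrt d$. The optimality condition then gives
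$$\Omega(\hat w)\le\langle y-X\hat w,X\hat w\rangle\le9d .$$
Also $\langle X\hat w,f_j\rangle\ge\sqrt d$, so some index $i_j$ in the pair has $|\hat w_{i_j}|\ge d^{3/2}/2$.

Put $I=\{i_1,\dots,i_{d/2}\}$. By monotonicity and convexity, every $w$ supported on $I$ with $\|w\|_1\le d^{3/2}/2$ satisfies $\Omega(w)\le18\|w\|_1/\sqrt d\le18\|w\|$.

Now take $w^*=0$. Let $w$ be supported on $I$ with $w_I=X_I^\top\xi$. The columns of $X_I$ are orthonormal. For large $d$, with probability at least $1/2$, we have $\|\xi\|\le2\sqrt d$ and $\|w\|^2\ge d/4$. Comparing the objective at $\hat w$ and at $w$ gives
$$\langle\xi,X\hat w\rangle\ge d/8-36\sqrt d\ge d/10 .$$
Hence $\|X\hat w\|\ge\sqrt d/20$. □

## 4 Grouping by Separation - Definition and Properties

Fix integers $1\le m\le k$ and a real number $K\ge1$. Set
$$p=1+\lceil2\log_2(2m)\rceil,\qquad \epsilon=(5K)^{-p^2},\qquad t=\lceil256k^2/\epsilon^2\rceil,\qquad M=m(t+1).\tag{1}$$
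Thus $M=k^2(2K)^{O(\log^22m)}$, independently of $n$, $d$ and $X$.

**Definition 4.1.** *A set $S$ of at most $m$ variables is a* cluster *if*
$$\|X_Sv_S\|\le K\|Xv\|\quad\text{for every $v$ with at most $M$ nonzero entries outside $S$.}\tag{2}$$

Minimizing over the entries outside $S$ gives an equivalent form of (2). The canonical correlation between $S$ and any set of at most $M$ other variables is at most $\rho$, where $K=(1-\rho^2)^{-1/2}$. The condition depends on $X_S$ only through its span.

**Theorem 4.2.** *Given any $X$ and the parameters $m,k,K$, Algorithm 1 uses $\mathrm{poly}(n,d,M)$ operations and returns disjoint groups of size at most $m$ such that:*

1. *Every cluster is a union of groups.*
2. *The orthonormalized design satisfies*
$$\|Zc\|\ge\epsilon\|c\|_\infty\quad\text{whenever}\quad\|c\|_1\le4k\|c\|_\infty.\tag{3}$$

Variables that belong to no cluster may be left out of the groups. The running time is polynomial in the size of $X$ when $M\le n$.

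The next statement is a grouping property for dependencies of any order.

**Corollary 4.3.** *Let $A$ be a nonempty subset of a cluster. Suppose every split of $A$ into two nonempty parts has canonical correlation larger than $\sqrt{1-\epsilon^2/m}$. Then $A$ lies in a single group. In particular, a cluster with this property is returned as exactly one group.*

The constant $\epsilon$ cannot be made polynomial in $K$ and $m$. This remains so if part 1 of the theorem is given up.

**Proposition 4.4.** *Let $K>1$. In the two designs below, every variable lies in a cluster that satisfies (2) for all $v$.*

1. *Let $m=2^q$ with $q\ge1$. There is a design on which every family satisfying part 1 of Theorem 4.2 violates (3) for every constant $\epsilon>(\sqrt2/K)^q$.*
2. *Let $m=q2^{q-1}$ with $q\ge5$, and let $N\ge1$ be an integer. There is a design on which every partition into groups of size at most $N$ admits a vector $v$, with at most $m$ nonzero entries, such that*
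$$0<\|Xv\|\le m\,K^{-\lfloor\sqrt{q/5}\rfloor}\max_G\|X_Gv_G\|.$$

### 4.1 The algorithm and its grouping variables

For distinct groups $a,b\in\mathcal G$, define
$$P^a=\Big\{\eta\in[0,1]^{\mathcal G}:\eta_a=1,\ \sum_G\eta_G\le m\Big\},\qquad P^{ab}=\{\eta\in P^a:\eta_b=0\}.$$
We keep one grouping variable $\eta^a\in P^a$ for each group, and one $\eta^{ab}\in P^{ab}$ for each ordered pair. The first is a guess for a cluster containing $a$. The second is a guess for a cluster containing $a$ and avoiding $b$. A grouping variable is *exhausted* once it has been updated $T=\lceil md/\epsilon^2\rceil$ times.

The *profile* of $c$ is the vector $r(c)$ with entries $r_G(c)=\|c_G\|^{1/p}$. We call $c$ *peaked* if its largest block $c_a$ satisfies $\sum_{G\ne a}\|c_G\|\le\frac12\|c_a\|$.

**Algorithm 1 (grouping).** Start with all singletons as groups, and repeat the following phase.

1. Compute $Z$. For each column $j$, run $t$ Frank–Wolfe steps on
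$$\min\Big\{\|Zc\|^2:\ c_j=1,\ \sum_{i\ne j}|c_i|\le4k\Big\},\tag{4}$$
starting from the $j$-th unit vector. If no result has $\|Zc\|\le2\epsilon$, return $\mathcal G$. Otherwise take one that does, divide it by $\max_G\|c_G\|$, and call it $c^0$.
2. Reset every $\eta^a$ and $\eta^{ab}$ to the indicator of $a$, with update count zero.
3. Run Algorithm 2 on $c^0$. It returns a grouping variable $\eta$ and a vector $c$. Put
$$u=\frac{Z(\eta\circ c)}{\|Z(\eta\circ c)\|},\qquad\phi_G=\langle u,Z_Gc_G\rangle .$$
Update $\eta$ to the Euclidean projection of $\eta-\epsilon\phi/d$ onto its polytope. Repeat this step until some $\eta^a$ is exhausted, or both $\eta^{ab}$ and $\eta^{ba}$ are exhausted for some pair.
4. In the first case, discard $a$. In the second, merge $a$ and $b$, and discard the result if it has more than $m$ variables.

**Algorithm 2 (descent).** Set $c=c^0$ and $\beta=2\epsilon$. Let $a$ index the largest block of $c$, and set $\eta=h=\eta^a$. Repeat the following pass.

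1. Do the following $p$ times. If $\|Z(\eta\circ c)\|>2K\beta$, return $(\eta,c)$. Otherwise set $c\leftarrow h\circ c$ and $\beta\leftarrow3K\beta$.
2. If $c$ is peaked, report failure.
3. Let $a,b$ index the two largest blocks of $c$. Let $\eta$ be one of $\eta^{ab},\eta^{ba}$ that is not exhausted. Let $h$ be whichever of $\eta$ and $1-\eta$ gives the smaller value of $\sum_Gh_Gr_G(c)$.

### 4.2 Proof of Theorem 4.2

*Proof.* We use four lemmas. The first concerns the search in step 1.

**Lemma 4.A.** *If step 1 of Algorithm 1 returns $\mathcal G$, then (3) holds. Otherwise $c^0$ has at most $t+1$ nonzero blocks, $\max_G\|c^0_G\|=1$, and $\|Zc^0\|\le2\epsilon$.*

*Proof.* We use the following bound [16, Theorem 1]. For a convex function with $L$-Lipschitz gradient on a polytope of diameter $D$, $t$ Frank–Wolfe steps reach a value within $2LD^2/(t+2)$ of the minimum. Each step adds at most one vertex to the current convex combination.

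Problem (4) minimizes $u\mapsto\|z_j+u\|^2$ over the convex hull of $0$ and the points $\pm4kz_i$, $i\ne j$. Here $L=2$ and $D\le8k$. The error is therefore at most $256k^2/(t+2)\le\epsilon^2$, and the result has at most $t+1$ nonzero entries.

If (3) fails for some $c$, scale $c$ so that its entry of largest magnitude is $c_j=1$. Then (4) has value below $\epsilon^2$, and the search finds a vector with $\|Zc\|^2\le2\epsilon^2$. So $\mathcal G$ is not returned. Finally, the normalization of $c^0$ divides by a number that is at least $|c_j|=1$. □

For nonzero $r\ge0$, write $R(r)=\|r\|_1/\|r\|_\infty$. The next lemma shows that a fractional cut reduces this ratio.

**Lemma 4.B.** *Suppose $c$ is not peaked and its profile $r$ has $R(r)\le m$. Let $h$ be chosen as in step 3 of Algorithm 2, and let $r'_G=h_Gr_G$. Then*
$$\|r'\|_\infty\ge\|r\|_\infty/\sqrt2\qquad\text{and}\qquad R(r')\le R(r)/\sqrt2 .$$

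*Proof.* Let $r_a\ge r_b$ be the two largest entries. Since $c$ is not peaked,
$$\tfrac12r_a^p<\sum_{G\ne a}r_G^p\le r_b^{p-1}\|r\|_1\le m\,r_b^{p-1}r_a .$$
Thus $(r_b/r_a)^{p-1}>1/(2m)\ge2^{-(p-1)/2}$, which gives $r_b\ge r_a/\sqrt2$.

Each of $\eta$ and $1-\eta$ equals one at $a$ or at $b$, so $\|r'\|_\infty\ge r_b$. The choice of $h$ gives $\|r'\|_1\le\|r\|_1/2$. Both claims follow. □

**Lemma 4.C.** *Algorithm 2 never reports failure, and it returns within $p-2$ passes. At that moment $c$ has at most $t+1$ nonzero blocks, each of norm at most one. Moreover $\beta\ge\epsilon$ and*
$$\|Zc\|\le\beta,\qquad\|Z(\eta\circ c)\|>2K\beta .$$

*Proof.* Blocks are only multiplied by numbers in $[0,1]$, which gives the claims about blocks.

The bound $\|Zc\|\le\beta$ holds initially. If the test in step 1 does not return, then $\|Z(\eta\circ c)\|\le2K\beta$, and so $\|Z((1-\eta)\circ c)\|\le(2K+1)\beta\le3K\beta$. The bound is therefore preserved.

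A completed step 1 multiplies $c_G$ by $h_G^p$, and hence $r_G$ by $h_G$. Initially $r\le1$ and $r_a=1$. Since $\eta^a\in P^a$, the first completed step 1 leaves $\|r\|_\infty=1$ and $R(r)\le m$. By Lemma 4.B, after $\ell$ further completions,
$$\|r\|_\infty\ge2^{-\ell/2},\qquad1\le R(r)\le m2^{-\ell/2}.$$
Hence $\ell\le2\log_2m\le p-3$. The same lemma shows that $c$ must be peaked if $\ell=p-3$. So there are at most $p-2$ passes.

Suppose failure is reported after $\ell+1$ completions. The blocks $Z_G$ are orthonormal and $c$ is peaked, so
$$\tfrac12\,2^{-p\ell/2}\le\|c_a\|-\sum_{G\ne a}\|c_G\|\le\|Zc\|\le\beta=2\epsilon(3K)^{p(\ell+1)} .$$
Since $3\sqrt2<5$, this implies
$$1\le4\epsilon(5K)^{p(p-2)}=4(5K)^{-2p}<1,$$
a contradiction. □

The last lemma shows that exhaustion rules out a cluster.

**Lemma 4.D.** *Let $S$ be a cluster that is a union of current groups, and let $\chi\in\{0,1\}^{\mathcal G}$ be its indicator. A grouping variable whose polytope contains $\chi$ is not exhausted during the phase.*

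*Proof.* Consider an update of such a variable $\eta$, with $c$ and $\beta$ as in Lemma 4.C. Write $Zc=Xv$, where $X_Gv_G=Z_Gc_G$ on the nonzero blocks and $v$ vanishes elsewhere. Then $v$ has at most $m(t+1)=M$ nonzero entries, and $Z(\chi\circ c)=X_Sv_S$. By (2),
$$\langle\phi,\chi\rangle=\langle u,X_Sv_S\rangle\le K\|Zc\|\le K\beta .$$
On the other hand, $\langle\phi,\eta\rangle=\|Z(\eta\circ c)\|>2K\beta$. Thus $\langle\phi,\eta-\chi\rangle\ge\epsilon$. Also $|\phi_G|\le\|c_G\|\le1$, so $\|\phi\|^2\le d$.

Projection onto the polytope does not increase the distance to $\chi$. The updated variable $\eta'$ therefore satisfies
$$\|\eta'-\chi\|^2\le\|\eta-\chi\|^2-\frac{2\epsilon^2}d+\frac{\epsilon^2}d=\|\eta-\chi\|^2-\frac{\epsilon^2}d .$$
The initial squared distance is at most $m-1$. So there are at most $(m-1)d/\epsilon^2<T$ updates. □

*Proof of Theorem 4.2 continued.* We show by induction that every cluster is a union of current groups. This holds for singletons. A cluster contains at most $m$ groups, so its indicator lies in $P^a$ if it contains $a$, and in $P^{ab}$ if it also avoids $b$.

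If $\eta^a$ is exhausted, Lemma 4.D shows that no cluster contains $a$. Then no cluster meets $a$, and discarding $a$ preserves the property.

If $\eta^{ab}$ and $\eta^{ba}$ are both exhausted, every cluster contains both groups or neither. Merging them preserves the property. A merged group with more than $m$ variables lies in no cluster, so it may be discarded. This proves part 1. Part 2 follows from Lemma 4.A.

Each phase except the last reduces the number of groups, so there are at most $d+1$ phases. There are at most $d^2$ grouping variables, and an exhausted one is never updated. A phase therefore has at most $d^2T$ descents, where $T\le dM$. Each descent makes at most $p^2\le\log M$ tests.

Orthonormalization and each Frank–Wolfe step cost $\mathrm{poly}(n,d)$ operations. So does projection onto a box cut by one half-space, which reduces to sorting. The total is $\mathrm{poly}(n,d,M)$. □

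### 4.3 Proof of Corollary 4.3

*Proof.* Suppose a group $G$ meets $A$ without containing it. By assumption there are a unit vector $u_1\in V_{A\cap G}$ and a vector $u_2\in V_{A\setminus G}$ with $\|u_1+u_2\|<\epsilon/\sqrt m$.

The cluster containing $A$ is a union of groups. Hence $u_1+u_2=Zc$ for some $c$ with $Z_Gc_G=u_1$ and at most $m$ nonzero entries. Then $\|c\|_\infty\ge1/\sqrt m$ and $\|c\|_1\le m\|c\|_\infty$, which contradicts (3). □

### 4.4 Proof of Proposition 4.4

*Proof.* Take unit vectors $u_0,u_1\in\mathbb R^2$ with inner product $\rho=\sqrt{1-K^{-2}}$. Then $\|u_0-u_1\|\le\sqrt2/K$. For $A\subseteq\{1,\dots,D\}$, put
$$x_A=\bigotimes_{i=1}^Du_{\mathbf 1\{i\in A\}} .$$
The projection onto $u_1$ along $u_0$ has norm $K$, and so does its complement. Apply it to the $i$-th factor. In any design made of such columns, the sets $\{A:i\in A\}$ and $\{A:i\notin A\}$ then satisfy (2) for all $v$.

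1. Take $D=q$ and all $2^q$ columns. The clusters just described cover the variables and separate every pair of them. So the groups are the singletons. The vector $c_A=(-1)^{|A|}$ has $\|c\|_1=m\|c\|_\infty$ and $\|Xc\|=\|u_0-u_1\|^q$.

2. Take $D=q(N+1)$. A *window* is a set of $q$ consecutive indices. Keep the columns $x_A$ for which $A$ is nonempty and contained in a window. The clusters $\{A:i\in A\}$ have size at most $m$ and cover the variables.

   First we find a window that is split evenly. Suppose that in every window, one group holds more than $2q/3$ of the $q$ one-element sets. Adjacent windows must have the same such group, since their union has $q+1\le4q/3$ indices. That group then has more than $N$ elements, which is excluded. So in some window, a union of groups holds a fraction in $[1/3,2/3]$ of the one-element sets.

   Let $f$ be the indicator of this union on the subsets of the window, with $f(\emptyset)=0$. View $f$ as a multilinear polynomial in $s\in\{0,1\}^q$. Its coefficients $\hat f(B)$ are integers. Put $e=\lfloor\sqrt{q/5}\rfloor$.

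   We claim that $f$ has a nonzero alternating sum over some $e$-dimensional face of the cube that avoids $\emptyset$. Otherwise $f$ has degree less than $e$ on every facet $s_i=1$. This means $\hat f(B)+\hat f(B\cup\{i\})=0$ whenever $|B|\ge e$ and $i\notin B$. Hence $\hat f(B)=(-1)^{|B|}\gamma$ for all $|B|\ge e$, with one integer $\gamma$. So $f-\gamma\prod_i(1-s_i)$ has degree less than $e$.

   As in [17], average this polynomial over permutations of the coordinates. We obtain a polynomial $g$ in $\sum_is_i$, of degree less than $e$, with
$$g(0)=-\gamma,\qquad g(1)\in[1/3,2/3],\qquad g(1),\dots,g(q)\in[0,1].$$
Let $\mu=\max_{[0,q]}|g'|$. Then $\mu\ge1/3$, and $g$ maps $[0,q]$ into $[-\mu,1+\mu]$. Markov's inequality for polynomials gives $\mu\le(\deg g)^2(1+2\mu)/q$. Thus $(\deg g)^2\ge q/5$, a contradiction.

   Let $v$ carry the alternating signs on the face just found. Then $0<\|Xv\|\le(\sqrt2/K)^e$. Consider the unit tensor with factors $(u_0+u_1)/\|u_0+u_1\|$ on the window and $u_0$ elsewhere. It has the same inner product, at least $2^{-q/2}$, with every column of the window. Since $\sum_Af(A)v_A$ is a nonzero integer,
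$$\Big\|\sum_Af(A)v_Ax_A\Big\|\ge2^{-q/2}.$$
At most $2^e$ groups meet the face, so $\max_G\|X_Gv_G\|\ge2^{-q/2-e}$. The result follows from $2^{q/2+3e/2}\le2^q\le m$. □

## 5 Regularization with the Learned Groups

Run Algorithm 1, which does not use $y$, and solve one Lasso:
$$\hat c\in\arg\min_c\ \tfrac12\|y-Zc\|^2+\lambda\|c\|_1 .\tag{5}$$
Set $\hat w=B\hat c$, where $(Bc)_G=X_G^+Z_Gc_G$ on each group and $Bc$ vanishes on discarded variables. Here $X_G^+$ is the pseudoinverse, so $XB=Z$. Coefficients within a group are not tied to one another.

**Theorem 5.1.** *Let $y=Xw^*+\xi$, where $w^*$ is supported in a union $S$ of clusters with $|S|\le k$. Let $\lambda>0$ satisfy $\lambda\ge2\|Z^\top\xi\|_\infty$, and put $\tau=3k\sqrt m\,\lambda/\epsilon^2$.*

1. *We have $\|X(\hat w-w^*)\|\le3k\lambda/\epsilon$.*
2. *Select the groups with $\|X_G\hat w_G\|>\tau$. Every selected group has $X_Gw^*_G\ne0$, and every group with $\|X_Gw^*_G\|>2\tau$ is selected.*
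3. *Select a variable $i$ of a group $G$ when $|\hat w_i|\operatorname{dist}(x_i,V_{G\setminus\{i\}})>\tau$. Every selected variable has $w^*_i\ne0$, and every $i\in S$ with $\operatorname{dist}(Xw^*,V_{S\setminus\{i\}})>2\tau$ is selected.*

*If $\xi\sim N(0,\sigma^2I)$ with $\sigma>0$, and $\lambda=2\sigma\sqrt{2\log(2d/\delta)}$, these statements hold with probability at least $1-\delta$. On that event,*
$$\frac1n\|X(\hat w-w^*)\|^2\le\frac{\sigma^2M\log(2d/\delta)}n .$$

The distance in part 3 is the amount of signal lost when variable $i$ is removed from $S$. The next theorem replaces (2) by a condition on the population.

**Theorem 5.2.** *Let the rows of $X$ be independent $N(0,\Sigma)$ vectors, where $\Sigma$ is unknown, has positive diagonal and may be singular. Let $\xi\sim N(0,\sigma^2I)$ be independent of $X$. Suppose $w^*$ is supported in a set $S$ with $|S|\le k$. Suppose $S$ is a union of sets of size at most $m$, each having population canonical correlation at most $\rho<1$ with its complement.*

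*Use $K=3(1-\rho^2)^{-1/2}$ in (1), and the value of $\lambda$ above. If*
$$n\ge64M\log d+32\log(2/\delta),$$
*then Algorithm 1 uses $\mathrm{poly}(n,d)$ operations. With probability at least $1-2\delta$, the conclusions of Theorem 5.1 hold and*
$$(\hat w-w^*)^\top\Sigma(\hat w-w^*)\le\frac{2\sigma^2M\log(2d/\delta)}n .$$

### 5.1 Proof of Theorem 5.1

*Proof.* By Theorem 4.2, $S$ is a union of groups. Define $c^*$ by $Z_Gc^*_G=X_Gw^*_G$. Then $Zc^*=Xw^*$, and the support $J$ of $c^*$ has at most $k$ elements. Put $\Delta=\hat c-c^*$. Comparing (5) at $\hat c$ and $c^*$ gives
$$\tfrac12\|Z\Delta\|^2\le\tfrac\lambda2\|\Delta\|_1+\lambda\big(\|\Delta_J\|_1-\|\Delta_{J^c}\|_1\big)=\tfrac{3\lambda}2\|\Delta_J\|_1-\tfrac\lambda2\|\Delta_{J^c}\|_1 .$$
Hence $\|\Delta\|_1\le4\|\Delta_J\|_1\le4k\|\Delta\|_\infty$, and (3) yields
$$\|\Delta\|_\infty\le\|Z\Delta\|/\epsilon,\qquad\|\Delta\|_1\le4k\|Z\Delta\|/\epsilon.\tag{6}$$

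1. We have $\|Z\Delta\|^2\le3\lambda k\|\Delta\|_\infty\le3\lambda k\|Z\Delta\|/\epsilon$, and $Z\Delta=X(\hat w-w^*)$.
2. For every group, $\|X_G(\hat w_G-w^*_G)\|=\|\Delta_G\|\le\sqrt m\|\Delta\|_\infty\le\tau$. Both claims follow from the triangle inequality.
3. Let $d_i=\operatorname{dist}(x_i,V_{G\setminus\{i\}})$. Projecting orthogonally to $V_{G\setminus\{i\}}$ in the last bound gives $|\hat w_i-w^*_i|\,d_i\le\tau$. So a variable with $w^*_i=0$ is not selected. For $i\in S$ we have $G\subseteq S$, and hence $|w^*_i|\,d_i\ge\operatorname{dist}(Xw^*,V_{S\setminus\{i\}})$. This gives the second claim.

For Gaussian noise, a union bound over the unit columns of $Z$ gives $2\|Z^\top\xi\|_\infty\le\lambda$ with probability at least $1-\delta$. Part 1 then reads
$$\|Z\Delta\|^2\le72\,\sigma^2k^2\epsilon^{-2}\log(2d/\delta).\tag{7}$$
The stated bound follows because $M\ge256k^2/\epsilon^2$. □

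### 5.2 Proof of Theorem 5.2

*Proof.* Write $\|v\|_\Sigma^2=v^\top\Sigma v$.

**Lemma 5.A.** *With probability at least $1-\delta$, every $v$ with at most $2M$ nonzero entries satisfies*
$$\tfrac12\sqrt n\,\|v\|_\Sigma\le\|Xv\|\le\tfrac32\sqrt n\,\|v\|_\Sigma .$$

*Proof.* For $r\le n$, the singular values of an $n\times r$ standard Gaussian matrix lie within $\sqrt r+s$ of $\sqrt n$, except with probability $2e^{-s^2/2}$ [18, Theorem II.13]. Apply this to each set of $\min(2M,d)$ variables, after whitening on the range of its covariance. There are at most $d^{2M}$ such sets.

Take $s^2=4M\log d+2\log(2/\delta)$. The total failure probability is at most $\delta$, and $\sqrt{2M}+s\le2s\le\sqrt n/2$. □

*Proof of Theorem 5.2 continued.* Work on the event of the lemma. Let $A$ be one of the sets that make up $S$. The assumption on $A$ says that $\|v_A\|_\Sigma\le(1-\rho^2)^{-1/2}\|v\|_\Sigma$ for all $v$. Lemma 5.A turns this into (2), so $A$ is a cluster. We may now apply Theorem 5.1 conditionally on $X$. The operation count follows from $M\le n$.

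For the population error, note that $Bc^*-w^*$ is supported on $S$ and lies in the kernel of $X$. By Lemma 5.A it has $\Sigma$-seminorm zero. Thus $\|\hat w-w^*\|_\Sigma=\|B\Delta\|_\Sigma$.

We finish with Maurey's sampling argument, assuming $\Delta\ne0$. Draw an index $j$ with probability $|\Delta_j|/\|\Delta\|_1$, and form the vector with the single entry $\|\Delta\|_1\operatorname{sign}(\Delta_j)$ in position $j$. Let $\tilde\Delta$ be the average of $t$ independent copies. Then $\mathbb E\tilde\Delta=\Delta$, and $B\tilde\Delta$ has at most $mt\le M$ nonzero entries. By Jensen's inequality, Lemma 5.A and (6),
$$n\|B\Delta\|_\Sigma^2\le n\,\mathbb E\|B\tilde\Delta\|_\Sigma^2\le4\,\mathbb E\|Z\tilde\Delta\|^2\le4\Big(\|Z\Delta\|^2+\frac{\|\Delta\|_1^2}t\Big)\le\frac{17}4\|Z\Delta\|^2 .$$
Combining this with (7) and $306k^2/\epsilon^2\le2M$ completes the proof. □

## 6 Discussion

A bound on the canonical correlation across the boundary of a small set is enough to group its variables and regress on them efficiently, without knowing the covariance. The results have three limitations.

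- The constants in (1) are far too large for direct use, and the algorithm needs the bounds $m,k,K$ as inputs.
- The error bound is quadratic in $k$ and quasi-polynomial in $m$, so it does not reach the minimax order $\sigma^2k\log(d/k)/n$.
- The exponent of $K$ in $1/\epsilon$ is of order $\log^2m$, while Proposition 4.4 forces only $\log m$. That proposition does not exclude a bound polynomial in $m$ for fixed $K$. Nor does it apply to estimators that do not orthonormalize disjoint groups.
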